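\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\area}{\operatorname{area}}

\begin{document}

\title{Cooperative Curve Tracking from Unfiltered Noisy Readings: An Explicit Stationary Law and a Lap-Time Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a randomized gradient-free law by which $N$ agents in a rigid formation follow a level curve of a static continuous field $\R^N\to\R^{N-1}$. In the plane it uses two agents and one bit per reading, with no averaging. The noise must be independent between readings, but its law is unknown and arbitrary. The closed loop has an invariant measure in product form. We prove that its flux through a disc placed across the curve is a constant times the Brouwer degree. This is exact when the noise stays below a margin near the rim of the disc, and otherwise holds with an explicit error. If the measure is finite and its support has no wide gap, we obtain the almost sure long-run distribution of the tracking error and, up to that error term, the lap rate. Both conditions hold for nondegenerate Gaussian noise of any variance in Lipschitz fields that grow like a power of the distance. Under Gaussian noise the usual unfiltered bang-bang rule is shown to lose every bounded planar curve.
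\end{abstract}

\section{Introduction}

A few mobile sensors can patrol the edge of a spill or a bloom that would take many fixed sensors to observe. The edge is modeled as a level curve of an unknown field. The operator wants to know how far the sensors stray from it and how long a lap takes. Real edges are rough and real readings are noisy, so the answers should allow for both.

One family of methods estimates the gradient with a formation and a filter, in the plane \cite{ZL} or in space \cite{WZ}. Another avoids the gradient. It includes sliding mode laws \cite{MTS,Mat}, the PI-like law of Dong and You \cite{DY}, and the swarm law of \cite{AZ}, all analyzed for smooth fields. The bang-bang rule \cite{KBM} needs only one bit per reading, and Jin and Bertozzi \cite{JB} add a change-point filter to make it usable in noise.

Chatterjee and Wu \cite{CW} ask for fast tracking of a noisy curve with very few agents and very little computation. They steer two agents at a fixed separation directly from their current readings. Their analysis assumes a nonvanishing gradient and bounded curvature, neglects terms of the order of the separation, and sets the noise to zero. Noise is studied by simulation.

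In this paper we keep their formation, change the law, and remove these four restrictions. For a static continuous field and independent noise, the closed loop has an explicit invariant measure. Suppose that its mass $Z$ is finite and that its support has no wide gap. Then the formation passes through a disc $\Sigma$ at the net rate
\begin{equation}\label{eq:headline}
(1-\varepsilon)\,c_N\,d^N\,\frac{\deg(z,\Sigma)}{Z}
\end{equation}
per step. Here $d$ is the separation, $\varepsilon$ is a design parameter, and $c_N$ depends only on the dimension. The degree counts, with signs, the passages of the true curve through $\Sigma$. The formula is exact if the noise is below a margin near the rim of $\Sigma$. Otherwise its error is at most proportional to the probability of exceeding that margin. Away from the rim, noise and roughness affect the rate only through the single integral $Z$.

We also bound the tracking error at every step and, under a local condition at the launch site, the expected time of the first laps. For two agents we bound the time per lap by a length term plus a noise term. We know of no earlier lap-rate formula for a gradient-free tracker with such general fields and noise.

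The basic move is not ours. Without noise it is the door-to-door pivoting of Scarf and Kuhn \cite{Sc,Ku,AG}, which Dobkin \emph{et al.} \cite{DLTW} use to trace contours of high curvature. The reflection of regular simplices goes back to \cite{SHH}. Our auxiliary move is a Metropolis step with a noisy acceptance test, as in \cite{AR}. Classical pivoting relies on a triangulation whose vertices keep their labels. Here a place may give a different label on each visit, and for $N\ge3$ there is no triangulation, since regular simplices do not tile space. Our contribution is that an exact invariant measure and an exact flux survive. The flux resembles the topologically protected edge currents of stochastic lattice models \cite{TAG,Os}, although we use no band theory.

Section II states the problem and Section III gives the law. Section IV contains the proofs. Section V evaluates the bounds on the test fields of \cite{CW}, and Section VI concludes.

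\section{Problem Formulation}

Let $N\ge2$, let $z:\R^N\to\R^{N-1}$ be continuous, and let $\Gamma=\{z=z_d\}$ be the set to be tracked. A reading at $r$ returns
\[
y=z(r)+w.
\]
Given $r$, the noise $w$ is independent of the past and of simultaneous readings. Its law may depend measurably on $r$ and need not be centered.

Fix unit vectors $a_1,\dots,a_N\in\R^{N-1}$ with $a_i\cdot a_j=-1/(N-1)$ for $i\ne j$ and $\det(a_2-a_1,\dots,a_N-a_1)>0$. The \emph{label} of $y$ is the index that maximizes $a_i\cdot(y-z_d)$, the largest such index in a tie. For $N=2$ the label is $1$ if $y<z_d$ and $2$ otherwise. Since $\sum_i a_i=0$,
\begin{equation}\label{eq:label}
y\text{ has label }i\quad\Longrightarrow\quad a_i\cdot(y-z_d)\ge0.
\end{equation}
Let $p_i(r)$ be the probability of reading label $i$ at $r$. The agents do not know these functions.

A \emph{formation} is a tuple $X=(r_1,\dots,r_N)$ with all distances equal to $d$. Its center is $r_c=\frac1N\sum_i r_i$. Its unit normal $\nn$ is oriented by $\det(r_2-r_1,\dots,r_N-r_1,\nn)>0$. Fix a formation $X_*$ centered at $0$. Every formation is uniquely $x+QX_*$ with $x\in\R^N$ and $Q\in SO(N)$. Let $\mu$ be the product of Lebesgue measure in $x$ and Haar probability measure in $Q$. Define
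\begin{equation}\label{eq:pi}
f(X)=\prod_{i=1}^N p_i(r_i),\qquad \pi=f\mu,\qquad Z=\int f\dd\mu.
\end{equation}
For $A\subset\R^N$ we write $\pi[A]=\pi\{r_c\in A\}$. We write $|A|$ for the volume of $A$ and $A_s$ for its closed $s$-neighborhood. Open and closed balls are $B(x,s)$ and $\bar B(x,s)$. (In numerical constants, $\pi$ has its usual meaning.)

Fix a range $\rho>d$, which will bound the displacement of the center in one step. We use two assumptions.
\begin{itemize}
\item[(A1)] $0<Z<\infty$.
\item[(A2)] The support of $\pi[\,\cdot\,]$ is not the union of two nonempty sets at distance at least $\rho$.
\end{itemize}
The first says that readings far from the curve rarely imitate it. Lemma \ref{lem:check} verifies the assumptions in common cases.

Laps are counted at a \emph{gate}. This is a closed flat $(N-1)$-dimensional disc $\Sigma$ with unit normal $\nu$ and rim $\partial\Sigma$. Let $\varphi$ be the indicator of the open half-space on the $\nu$ side of $\Sigma$. Put $I(x,x')=\varphi(x')-\varphi(x)$ if the segment $[x,x']$ meets $\Sigma$, and $I(x,x')=0$ otherwise. For successive formations $X_0,X_1,\dots$, the net number of passages is
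\[
K_k=\sum_{j<k}I\big(r_c(X_j),r_c(X_{j+1})\big).
\]
The gate has \emph{margin} $m\ge0$ if every $b\in\partial\Sigma$ has an index $i(b)$ such that
\begin{equation}\label{eq:margin}
a_{i(b)}\cdot(z-z_d)<-m\quad\text{on }\bar B(b,3d).
\end{equation}
Let $\delta$ be the supremum of $\Prob(|w|>m)$ over locations in $(\partial\Sigma)_{3d}$. Let $\deg(z,\Sigma)$ be the Brouwer degree of $z|_\Sigma$ at $z_d$ \cite{De}. Here a tangent basis $(v_j)$ is positive if $\det(v_1,\dots,v_{N-1},\nu)>0$. In the plane, a segment from a point well below the level to a point well above it is a gate of degree $1$, when $\nu$ points to its left.

\textbf{Problem 1:} Using only current labels and relative positions, move the formation so that it stays near $\Gamma$ and circulates along it. Determine the distribution of its center and the growth rate of $K_k$.

\section{Control Law Design}

A formation is the common face of two regular simplices. Their apexes and centers are
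\[
u^\pm=r_c\pm h\nn,\qquad c^\pm=r_c\pm h_0\nn,
\]
where $h=d\sqrt{(N+1)/(2N)}$ and $h_0=h/(N+1)$. Let $F_iX$ be $X$ with $r_i$ replaced by $u^+$.

Fix $\varepsilon\in(0,1)$. Independently of the past, each step is a pivot with probability $1-\varepsilon$ and a trial with probability $\varepsilon$.

\emph{Pivot.} Take one reading at $u^+$. If its label is $i$, the new formation is $F_iX$.

\emph{Trial.} Move rigidly to a formation with center uniform in $B(r_c,\rho)$ and uniform orientation. Every agent takes one reading. Stay there if agent $i$ reads label $i$ for all $i$. Otherwise return.

A pivot needs no extra sensor. A uniformly chosen agent $j$ swings about the others to $u^+$ and reads. If the label is $i\ne j$, agent $i$ then swings to the place that $j$ left, and the two exchange indices. All distances equal $d$ throughout. In the plane each swing is an arc of $60^\circ$.

Between steps the agents retain only their indices. They need a common handedness, shared random choices and exact relative motion. They need no compass or absolute position.

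\emph{Launch.} Choose an open ball $B_0$ of radius $\rho/2$ with $\pi[B_0]>0$. Repeat trials with center uniform in $B_0$ until one is accepted. This takes $|B_0|/\pi[B_0]$ attempts on average. The resulting $X_0$ has the law $\pi$ restricted to $\{r_c\in B_0\}$ and normalized.

\section{Stability and Convergence Analysis}

A map of formations that commutes with proper rigid motions has the form $(x,Q)\mapsto(x+Qx_0,QQ_0)$. It is therefore a bijection that preserves $\mu$. This applies to each $F_i$, to a renumbering of the agents, and to the swing of one agent about the others through a fixed angle.

\begin{lemma}\label{lem:inv}
The pivot preserves $\pi$, and the trial is reversible with respect to $\pi$.
\end{lemma}
\begin{IEEEproof}
The simplex $(r_1,\dots,r_N,u^+)$ is positively oriented. Exchanging $r_i$ and $u^+$ reverses its orientation, so
\begin{equation}\label{eq:door}
u^-(F_iX)=r_i,\qquad c^-(F_iX)=c^+(X).
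\end{equation}
Thus $F_i^{-1}X$ is $X$ with $r_i$ replaced by $u^-$, and its front apex is $r_i$. Starting from $\pi$, the density at $X$ after a pivot is
\[
\sum_i f(F_i^{-1}X)\,p_i(r_i)=\sum_i p_i(u^-)\prod_j p_j(r_j)=f(X).
\]
The flow of accepted trials from $X$ to $X'$ is
\begin{equation}\label{eq:trial}
|B(0,\rho)|^{-1}\,\mathbf 1\{|r_c-r_c'|<\rho\}\,\pi(\mathrm dX)\,\pi(\mathrm dX'),
\end{equation}
which is symmetric. Rejected trials leave $X$ unchanged.
\end{IEEEproof}

\begin{lemma}\label{lem:check}
(a) Let $z$ be $\varrho$-Lipschitz and put $\Theta(t)=\sup_r\Prob(|w|\ge t)$. Then
\begin{equation}\label{eq:tail}
f(X)\le\Theta\Big(\frac{|z(r_c)-z_d|}{N-1}-\varrho d\Big).
\end{equation}

(b) Let $w$ have a fixed nondegenerate Gaussian law, and let $|z(r)|\ge|r|^\alpha$ for some $\alpha>0$ and all large $r$. If $z$ is Lipschitz, or if $N=2$, then (A1) and (A2) hold.

(c) Let $N=2$. Let $w$ have a fixed law whose support has minimum $-m$ and maximum $m$, where $m=0$ is allowed. Suppose that each level set $\{z=z_d\pm m\}$ is a Jordan curve, with smaller values inside and larger values outside. Then (A1) and (A2) hold, and every point of $\Gamma$ is within $d/2$ of the support of $\pi[\,\cdot\,]$.
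\end{lemma}
\begin{IEEEproof}
(a) The simplex $S=\conv\{a_i\}$ contains $\bar B(0,1/(N-1))$. Hence some $i$ has $a_i\cdot(z(r_c)-z_d)\le-|z(r_c)-z_d|/(N-1)$. By \eqref{eq:label} and $|r_i-r_c|\le d$, the right side of \eqref{eq:tail} bounds $p_i(r_i)$.

(b) All $p_i$ are positive, so $Z>0$ and the support is $\R^N$. For Lipschitz $z$, the bound \eqref{eq:tail} is integrable. For $N=2$, continuity gives $z$ a constant sign outside a large disc. Then $Z\le\min_i\int p_i<\infty$.

(c) Let $C$ be the support and let $G=\{|z-z_d|\le m\}$. The set $G$ is a Jordan curve or a closed annulus, so it is compact and connected. If $f(X)>0$, then $z(r_1)\le z_d+m$ and $z(r_2)\ge z_d-m$, so $[r_1,r_2]$ meets $G$. Hence $C\subset G_{d/2}$ and $Z<\infty$.

We have $p_1>0$ on $O_1=\{z<z_d+m\}$ and $p_2>0$ on $O_2=\{z>z_d-m\}$. Each $x\in G$ lies in the closure of both open sets. Take $r_1\in O_1$ close to $x$. The set $O_2$ is connected and unbounded, and it has points at distance less than $d$ from $r_1$. So it has a point $r_2$ at distance exactly $d$. Since $f>0$ near $(r_1,r_2)$, the center of this formation lies in $C$. Letting $r_1\to x$ gives $Z>0$ and $G\subset C_{d/2}$.

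If $C$ split into two parts at distance at least $\rho>d$, their closed $d/2$-neighborhoods would be disjoint, cover $G$, and both meet $G$. This contradicts connectedness.
\end{IEEEproof}

The \emph{flux} through a gate is
\[
\Phi=\int\E_X\,I\big(r_c(X),r_c(X_1)\big)\,\pi(\mathrm dX),
\]
where $\E_X$ refers to the chain started at $X$. The next lemma is the central step. Put
\[
c_N=\frac{2\sqrt{N+1}}{2^{N/2}\,N!\,(N+1)!},\qquad\text{so that }c_2=\frac{\sqrt3}{12}.
\]

\begin{lemma}\label{lem:flux}
Assume (A1). Let $\Sigma$ have margin $m$ with $\delta<1$, and let $W=|\Sigma_{d/N}\cap(\partial\Sigma)_{4d}|$. Then
\begin{equation}\label{eq:flux}
\Big|\frac{\Phi}{1-\varepsilon}-c_Nd^N\deg(z,\Sigma)\Big|\le2(N+1)\,\delta\,W.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Trials contribute nothing, since they are reversible and $I$ is antisymmetric. So $\Phi=(1-\varepsilon)\Psi$, where
\[
\Psi=\int f(X)\sum_i p_i(u^+)\,I\big(r_c(X),r_c(F_iX)\big)\dd\mu.
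\]
If a ball misses the rim, its intersection with the hyperplane of $\Sigma$ is either contained in $\Sigma$ or disjoint from it. On such a ball,
\begin{equation}\label{eq:exact}
I(x,x')=\chi(x')-\chi(x),
\end{equation}
where $\chi=\varphi$ if the ball meets $\Sigma$ and $\chi=0$ otherwise.

In Steps 1--4 we assume $\delta=0$. By \eqref{eq:label} and \eqref{eq:margin}, $p_{i(b)}$ then vanishes on $\bar B(b,3d)$ for every rim point $b$.

\emph{Step 1: a determinant.} If $f(X)>0$, then $r_c$ is farther than $2d$ from the rim, so \eqref{eq:exact} holds on $\bar B(r_c,d)$. For $X'=F_iX$, equation \eqref{eq:door} gives
\[
I(r_c,r_c')=I\big(r_c,c^+(X)\big)+I\big(c^-(X'),r_c'\big).
\]
The pivot preserves $\pi$, so $X'$ may be replaced by $X$ in the integral of the last term. Hence $\Psi=\int fJ\dd\mu$ with $J(X)=I(c^-,c^+)$. The function $J$ is bounded and has bounded support. An odd renumbering of the agents reverses $\nn$ and changes the sign of $J$. Averaging over renumberings gives
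\begin{equation}\label{eq:det}
N!\,\Psi=\int\det[p_i(r_j)]\,J(X)\dd\mu.
\end{equation}

\emph{Step 2: a smooth field carrying the degree.} Let $\omega$ be the constant volume form on $\R^{N-1}$ with $\int_S\omega=1$. Let $P=\sum_ip_ia_i$, and let $U$ be the convolution of $P$ with a smooth probability density supported in $B(0,d)$. Both maps take values in $S$. On $\bar B(b,2d)$ both take values in the facet $S_b=\conv\{a_j:j\ne i(b)\}$. Define a vector field $V$ by
\[
U^*\omega(v_1,\dots,v_{N-1})=\det(v_1,\dots,v_{N-1},V).
\]
Since $S_b$ has dimension $N-2$, the field $V$ vanishes on $B(b,2d)$.

For $|\xi|\le d$, the map $x\mapsto U(x+\xi)$ sends $\Sigma$ into $S$ and the rim into $\partial S$. Its degree is therefore constant on the interior of $S$, and equals the integral of its pullback of $\omega$. At a rim point $b$, both $U(b+\xi)$ and $z(b)-z_d$ have negative inner product with $a_{i(b)}$. The linear homotopy between the two maps thus has no zero on the rim, and
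\begin{equation}\label{eq:deg}
\int_{\Sigma+\xi}V\cdot\nu\dd A=\deg(z,\Sigma)\qquad(|\xi|\le d).
\end{equation}

\emph{Step 3: replacing the determinant.} On the product of $[0,1]$ with the simplex $\{t_j\ge0,\ \sum_jt_j=1\}$, define
\[
H(s,t)=(1-s)\,U\Big(\sum_jt_jr_j\Big)+s\sum_jt_jP(r_j).
\]
The columns of $[p_i(r_j)]$ are the barycentric coordinates of the points $P(r_j)$. So the integral of $H^*\omega$ over $\{s=1\}$ is $\det[p_i(r_j)]$. Since $H^*\omega$ is closed, Stokes' theorem gives
\begin{equation}\label{eq:stokes}
\det[p_i(r_j)]=\int_{\conv X}V\cdot\nn\dd A+\sum_j\psi_j(X).
\end{equation}
Here $\psi_j$ is, up to a fixed sign, the integral of $H^*\omega$ over $\{t_j=0\}$. It is bounded and does not depend on $r_j$.

We claim that $\int\psi_jJ\dd\mu=0$. Let $o$ be the centroid of the agents other than $j$. Swinging agent $j$ about them through an angle $\theta$ preserves $\mu$, $o$ and $\psi_j$. So we may replace $J$ by its average over $\theta\in[0,2\pi)$. There are two cases.

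If $o$ is within $d$ of a rim point $b$, the other agents lie in $\bar B(b,2d)$. Then $H$ maps $\{t_j=0\}$ into $S_b$, and $\psi_j=0$.

Otherwise \eqref{eq:exact} holds on $\bar B(o,d)$, which contains $c^\pm$, and $J=\chi(c^+)-\chi(c^-)$. Both points lie in the two-dimensional plane through $o$ orthogonal to the affine hull of the other agents. They are at equal distances from $o$. As $\theta$ varies they traverse the same circle uniformly, so the average of $J$ is zero. This proves the claim.

\emph{Step 4: averaging over orientations.} Let $e$ be the normal of $X_*$. For $q\in\conv X_*$ put $v^\pm=\pm h_0e-q$ and $s=|v^\pm|\in(0,d]$. Insert \eqref{eq:stokes} in \eqref{eq:det} and substitute $x=r_c+Qq$. This gives
\begin{gather*}
N!\,\Psi=\int_{\conv X_*}\int_{\R^N}V(x)\cdot Y_q(x)\dd x\dd q,\\
Y_q(x)=\E_Q\big[\,Qe\;I(x+Qv^-,x+Qv^+)\big].
\end{gather*}
Composing $Q$ on the right with the reflection in $e^\perp$ changes the sign of both factors. So we may take $Q$ uniform on $O(N)$. By symmetry,
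\[
\E[\,Qe\mid Qv^\pm\,]=\pm h_0s^{-2}\,Qv^\pm .
\]
Where $V(x)\ne0$, equation \eqref{eq:exact} holds on $\bar B(x,s)$. With $\xi$ uniform on the sphere of radius $s$, we obtain
\[
Y_q(x)=\frac{2h_0}{s^2}\E[\xi\,\chi(x+\xi)]
=\frac{2h_0}{N}\,\frac{\area(\Sigma\cap B(x,s))}{|B(0,s)|}\,\nu.
\]
The second equality uses two facts. The outward normal integrates to zero over the boundary of $B(x,s)\cap\{\varphi=1\}$, and the sphere has area $N|B(0,s)|/s$.

By Fubini's theorem, $\int V\cdot Y_q\dd x$ is $2h_0/N$ times the average of \eqref{eq:deg} over $\xi\in B(0,s)$. Therefore
\[
N!\,\Psi=\frac{2h_0}{N}\area(\conv X_*)\deg(z,\Sigma).
\]
The regular $N$-simplex has volume
\[
\frac hN\area(\conv X_*)=\frac{d^N\sqrt{N+1}}{2^{N/2}N!}.
\]
Since $h_0=h/(N+1)$, we get $\Psi=c_Nd^N\deg(z,\Sigma)$.

\emph{Step 5: the case $\delta>0$.} At locations in $(\partial\Sigma)_{3d}$, condition the noise on $|w|\le m$. Steps 1--4 apply to the modified noise, and each label law changes by at most $\delta$ in total variation. The integrand of $\Psi$ is the mean of a $\{-1,0,1\}$-valued function of $N+1$ independent labels. It therefore changes by at most $2(N+1)\delta$. It is zero unless $r_c\in\Sigma_{d/N}$, because a pivot moves the center by $d/N$. It is unchanged unless $r_c\in(\partial\Sigma)_{4d}$. This proves \eqref{eq:flux}.
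\end{IEEEproof}

The main result follows. Let $\tau_l$ be the first step $k$ with $K_k=l$.

\begin{theorem}\label{thm:main}
Assume (A1) and launch from $B_0$. Let $\Sigma$ be a gate with margin $m$ and $\delta<1$, so that $\Phi$ satisfies \eqref{eq:flux}.

(i) For every step $k$ and every Borel set $A$,
\[
\Prob\big(r_c(X_k)\in A\big)\le\pi[A]/\pi[B_0].
\]

(ii) Assume also (A2). For each Borel set $A$, almost surely the fraction of steps with $r_c\in A$ tends to $\pi[A]/Z$, and $K_k/k\to\Phi/Z$. If $\delta=0$, the latter limit is \eqref{eq:headline}.

(iii) Suppose that $\Phi>0$ and
\begin{equation}\label{eq:local}
\pi[\Sigma_d\setminus B_0]+\varepsilon\,\pi[\Sigma_\rho]\le\Phi/2.
\end{equation}
Then, whether or not (A2) holds, for every $l\ge1$,
\[
\E\,\tau_l\le\frac{4\,|B(0,\rho)|}{\varepsilon\,\Phi}\,(l+1)\,\frac Z\Phi.
\]
\end{theorem}
\begin{IEEEproof}
(i) The law of $X_0$ is at most $\pi/\pi[B_0]$. By Lemma \ref{lem:inv}, every step preserves this inequality.

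(ii) A stationary Markov chain is ergodic if its almost invariant sets of states are trivial \cite{DMPS}. Suppose that such a set $\mathcal A$ has $0<\pi(\mathcal A)<Z$. The flow \eqref{eq:trial} from $\mathcal A$ to its complement is zero. So the images of $\pi|_{\mathcal A}$ and $\pi|_{\mathcal A^c}$ under $r_c$ have supports at distance at least $\rho$. This contradicts (A2). Birkhoff's theorem now gives both limits for the initial law $\pi/Z$. They also hold for the launch law, which is absolutely continuous with respect to $\pi$.

(iii) We apply Kac's recurrence argument \cite{Kac} to record times. Take the two-sided stationary chain and extend $K_k$ to all integers, with $K_0=0$. Call $k$ a \emph{record} if $K_k>K_j$ for all $j<k$. Let $\mathcal R$ be the event that $0$ is a record. The increments of $K$ lie in $\{-1,0,1\}$, so stationarity gives
\[
\frac{n\Phi}Z\le\E\max_{0\le k\le n}K_k=\sum_{k=1}^n\Prob(K_j<0\text{ for }-k\le j<0).
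\]
The summands decrease to $\Prob(\mathcal R)$. Hence $\Prob(\mathcal R)\ge\Phi/Z$.

On $\mathcal R$, the positive records are exactly the finite times $\tau_1,\tau_2,\dots$. So $\Prob(\mathcal R,\ \tau_{l+1}>n)$ is the probability that $-n$ is a record and $(-n,0]$ contains at most $l$ records. On any path, at most $l+1$ integers $n\ge0$ have this property. Summing over $n$ gives $\E[\tau_{l+1};\mathcal R]\le l+1$.

Put $g_l(X)=\E_X\tau_l$ and $\lambda(\cdot)=Z\,\Prob(\mathcal R,\ X_0\in\cdot)$. Then $\lambda\le\pi$, and $\lambda$ has mass at least $\Phi$. Since $\mathcal R$ is determined by the states up to time $0$, the Markov property gives
\begin{equation}\label{eq:kac}
\int g_{l+1}\dd\lambda\le(l+1)Z.
\end{equation}
On $\mathcal R$, the step ending at time $0$ crosses $\Sigma$. It is either a pivot ending in $\Sigma_d$ or a trial ending in $\Sigma_\rho$. Each type of step preserves $\pi$, so \eqref{eq:local} gives $\lambda\{r_c\notin B_0\}\le\Phi/2$. Thus
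\[
\pi[B_0]\ge\lambda\{r_c\in B_0\}\ge\Phi/2.
\]
One step gains at most one passage, so $g_{l+1}(X)\ge\E_Xg_l(X_1)$. Any two points of $B_0$ are less than $\rho$ apart. For $r_c(X)\in B_0$, keeping only accepted trials into $B_0$ gives
\[
g_{l+1}(X)\ge\frac{\varepsilon\,\pi[B_0]}{|B(0,\rho)|}\,\E\,\tau_l,
\]
where the expectation is for the launch law. Substituting in \eqref{eq:kac} completes the proof.
\end{IEEEproof}

Part (i) and \eqref{eq:tail} bound the tracking error uniformly in time. For example, if $z$ is $\varrho$-Lipschitz and $|w|\le m$, then almost surely $|z(r_c)-z_d|\le(N-1)(m+\varrho d)$ after every step.

Condition \eqref{eq:local} asks that the launch ball cover the place where the curve meets the gate, and that $\varepsilon$ be small. The condition and the flux depend only on the readings within $\rho+d$ of the gate. The rest of the curve enters (iii) only through $Z$.

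We now return to two agents and convert steps into time. Let the agents move at speed $v$, let readings be instantaneous, and let $t_k$ be the duration of the first $k$ steps. Put
\[
\eta=\frac{\varepsilon}{1-\varepsilon}\Big(2+\frac{4\rho}{\pi d}\Big),
\]
which tends to $0$ with $\varepsilon$. Let $L(t)\in[0,\infty]$ be a Borel function such that, whenever $L(t)$ is finite, $\{z=t\}$ is covered by countably many rectifiable curves of total length at most $L(t)$.

\begin{corollary}\label{cor:plane}
Let $N=2$, let $w$ have a fixed law, and assume (A1) and (A2). Suppose that $z<z_d-m$ on $\bar B(o,3d)$, that $z>z_d+m$ outside a bounded set, and that $\delta=\Prob(|w|>m)<1/375$. Let $K_k$ count net counterclockwise crossings of a ray from $o$. Then almost surely $K_k\to\infty$, and the time per lap $T=\limsup t_k/K_k$ satisfies
\begin{equation}\label{eq:lap}
T\le\frac{2\sqrt3\,(1+\eta)}{(1-375\delta)\,v}\Big(\E L(z_d-w)+\frac\pi d\int_{\R^2}p_1p_2\Big).
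\end{equation}

In particular, let $w=0$. Let $\Gamma$ be any Jordan curve, with $z<z_d$ inside and $z>z_d$ outside, whose interior contains a closed disc of radius $3d$. Center $B_0$ at any point of $\Gamma$. Then almost surely the center is within $d/2$ of $\Gamma$ after every step, it comes within $d$ of each point of $\Gamma$ with positive frequency, and
\[
T\le\frac{1+\eta}{v}\min\big\{2\sqrt3\,\operatorname{length}(\Gamma),\ 44\,L_*\big\}.
\]
Here $L_*$ is the infimum of the lengths of closed paths that pass within $d$ of every point of $\Gamma$.
\end{corollary}
\begin{IEEEproof}
Every sufficiently long initial segment of the ray is a gate of margin $m$ and degree $1$, with $W\le9d^2$. Let its length tend to infinity. By \eqref{eq:flux} and dominated convergence, the flux through the ray is at least
\[
(1-\varepsilon)(c_2-54\delta)d^2\ge(1-\varepsilon)(1-375\delta)\,c_2d^2.
\]
The ergodic argument in Theorem \ref{thm:main}(ii) applies to the ray as well.

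A pivot consists of one or two swings of length $\pi d/3$. The two cases are equally likely, independently of the past, because the first agent is chosen at random. A trial takes time at most $(2\rho+\pi d)/v$. The law of large numbers gives $\limsup t_k/k\le(1-\varepsilon)(1+\eta)\pi d/(2v)$. Hence
\begin{equation}\label{eq:TZ}
T\le\frac{2\sqrt3\,(1+\eta)}{(1-375\delta)\,v}\cdot\frac{\pi Z}{d}.
\end{equation}
Exchanging the agents in \eqref{eq:pi} and using $p_2=1-p_1$ gives
\[
Z=\int_{\R^2}p_1p_2+\frac12\int\big(p_1(r_1)-p_1(r_2)\big)^2\dd\mu.
\]
The square is at most $|p_1(r_1)-p_1(r_2)|$. This in turn is at most the probability that $[r_1,r_2]$ meets $\{z=z_d-w\}$. By Poincar\'e's formula \cite{Sa}, the $\mu$-integral of the number of intersections of $[r_1,r_2]$ with a rectifiable curve of length $L$ is $2Ld/\pi$. So the second term is at most $(d/\pi)\E L(z_d-w)$, which proves \eqref{eq:lap}.

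For the Jordan curve, Lemma \ref{lem:check}(c) with $m=0$ gives (A1), (A2) and $\pi[B_0]>0$. Its proof shows that the support $C$ satisfies $C\subset\Gamma_{d/2}$ and $\Gamma\subset C_{d/2}$. The claims about the center follow from Theorem \ref{thm:main}(i), and from (ii) applied to a countable base of open sets. The first bound on $T$ is \eqref{eq:lap}.

For the second bound, take a closed path of length $\ell$ that passes within $d$ of every point of $\Gamma$. Since $\Gamma$ has diameter above $6d$, we have $\ell\ge8d$. The $3d/2$-neighborhood of the path contains $\Gamma_{d/2}$. The $s$-neighborhood of a path of length $\ell$ has area at most $2s\ell+\pi s^2$. Therefore
\[
Z\le|\Gamma_{d/2}|\le3d\ell+\tfrac94\pi d^2\le4d\ell.
\]
Now use \eqref{eq:TZ} and $8\sqrt3\,\pi<44$.
\end{IEEEproof}

Thus, without noise, even a curve of infinite length is circled within a constant factor of the time needed by a vehicle that has a map. Features narrower than $d$ may be skipped on an individual lap.

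Finally, we compare with the basic sampled bang-bang rule, without a filter or angle correction. A vehicle at $x\in\R^2$ with heading $\theta$ takes a reading. It turns by $\beta$ on label $1$ and by $-\beta$ on label $2$, where $0<|\beta|<\pi$. It then advances by $d$.

\begin{proposition}\label{prop:bang}
Suppose that $0<p_1<1$ everywhere, as for Gaussian noise of any positive variance. If the initial pose has a density, the expected fraction of time that the bang-bang vehicle spends in any bounded set tends to zero.
\end{proposition}
\begin{IEEEproof}
Let $e_\theta=(\cos\theta,\sin\theta)$. The two moves
\[
G_\pm(x,\theta)=(x+de_{\theta\pm\beta},\ \theta\pm\beta)
\]
preserve Lebesgue measure. The transition operator is $\mathcal Pg=p_1\,(g\circ G_+)+p_2\,(g\circ G_-)$. Both preimages of a pose have the same position, so $\int\mathcal Pg=\int g$ for $g\ge0$. By Jensen's inequality, $\mathcal P$ is a contraction on $L^2$.

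If $\mathcal Pg=g$ in $L^2$, equality in Jensen's inequality forces $g\circ G_\pm=g$. But $G_-\circ G_+$ fixes $\theta$ and translates $x$ by $d(e_{\theta+\beta}+e_\theta)\ne0$. Hence $g=0$. By the mean ergodic theorem, $n^{-1}\sum_{k<n}\mathcal P^k\mathbf 1_A\to0$ in $L^2$ for bounded $A$. This proves the claim for initial densities in $L^2$. The averages are bounded by $1$, so approximation in $L^1$ gives the general case.
\end{IEEEproof}

The two rules differ in where they read. The bang-bang vehicle reads where it already stands, and the uniform measure is invariant whatever the field. The pivot reads a point before assigning it an index, and this produces the weight \eqref{eq:pi}.

\section{Numerical Results}

We evaluate \eqref{eq:lap} on the two test fields of \cite{CW}. The numbers below are values of a proved bound, and no simulation is used.

Both fields have the form $z=(r-o)^TM(r-o)$ with $M$ positive definite. Let $w$ and $w'$ be independent centered Gaussians with standard deviation $\sigma$. Lemma \ref{lem:check}(b) gives (A1) and (A2). For $t\ge0$, the set $\{z<t\}$ has area $\pi t/\sqrt{\det M}$. Since $\E(w'-w)_+=\sigma/\sqrt\pi$,
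\[
\int p_1p_2=\E\,\big|\{z_d-w'\le z<z_d-w\}\big|\le\frac{\sqrt\pi\,\sigma}{\sqrt{\det M}}.
\]
If $L$ is the length of $\Gamma$, we may take $L(t)=L\sqrt{t_+/z_d}$. By Jensen's inequality, the bracket in \eqref{eq:lap} is at most
\[
L\sqrt{\frac{\E(z_d-w)_+}{z_d}}+\frac{\pi^{3/2}\sigma}{d\sqrt{\det M}}.
\]

For the ellipse $z=(x-20)^2+8(y-20)^2$ with $z_d=500$, we have $L\approx100.6$ and $\det M=8$. Take $d=1$ and $m=420$. Without noise, $vT/(1+\eta)\le349$. For $\sigma=50$ we have $\delta<10^{-15}$ and $vT/(1+\eta)\le690$. The gradient on this curve has norm between $44$ and $127$, so this noise is comparable to the whole difference between the field values at the two agents.

For the Matyas field $z=0.26(x^2+y^2)-0.48xy$ with $z_d=2$, we have $L\approx42.0$ and $\det M=0.01$. Take $d=0.1$ and $m=1.9$. The bound on $vT/(1+\eta)$ is $146$ without noise and $339$ for $\sigma=0.1$.

In both noisy cases the pair almost surely circulates forever at a positive rate. By Proposition \ref{prop:bang}, the bang-bang vehicle spends a vanishing expected fraction of its time near the curve.

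\section{Conclusion}

Simplicial pivoting on fresh noisy labels has a product invariant measure. Its flux is fixed by the degree of the field, up to an error caused only by noise near the rim of the gate. Under (A1) and (A2), this gives the long-run accuracy and lap rate of a gradient-free formation at finite separation, with no smoothness or curvature assumption.

The results have limits. The center stays near the curve but does not converge to it. We give no useful bound on the time to find the curve from far away. The field must be static, the motion exact, and the noise independent between readings. Assumption (A1) also fails for a bounded field with a fixed nondegenerate Gaussian noise law on the whole space. If that noise conditioned on $|w|\le m$ meets our hypotheses, the conditioned run can be coupled to agree with the true run for $k$ readings, with probability at least $1-k\,\Prob(|w|>m)$. Moving fields and actuation errors are the natural next cases.

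\end{document}
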